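# The dimension of the solution sets of relaxed monotone mixed equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of the resolvent set $T_r(z)$ of a mixed equilibrium problem on a bounded closed convex subset of a smooth, strictly convex and reflexive Banach space. The bifunction is relaxed $\xi$-monotone, where $\xi$ is positively homogeneous of degree $p$ and weakly upper semicontinuous along nets. Such a $\xi$ is dominated by the $p$th power of a seminorm of some finite rank $k$, and we perturb $Jz$ in the corresponding $k$ dual directions. For $p=2$, the resolvent set is finite for almost every perturbation. For $1<p<2$, if the modulus of convexity has power type $q$, its dimension is at most $qk/p$ for every perturbation and at most $qk(2-p)/p$ for almost every one. We also bound the dimension of the set of perturbations at which each intermediate value is reached. These bounds are attained in infinite-dimensional Hilbert spaces and in $\ell^t$, and we find the exact values in Euclidean spaces. For $1<p\le2$, we characterize the subsets of a Hilbert space that occur as $T_r(z)$. In finite dimensions we also obtain the sharp almost everywhere bound for the linearly perturbed problem without regularization.

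**Keywords:** mixed equilibrium problems; relaxed monotone bifunctions; resolvents; Hausdorff dimension

## 1 Introduction

Let $E$ be a real smooth, strictly convex and reflexive Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, bounded, closed and convex. Let $\xi:E\to\mathbb R$ satisfy $\xi(\lambda v)=\lambda^p\xi(v)$ for all $\lambda>0$, where $p>1$. A bifunction $f:C\times C\to\mathbb R$ is *relaxed $\xi$-monotone* if
$$f(x,y)+f(y,x)\le \xi(y-x),\qquad \forall x,y\in C. \tag{1.1}$$
For a convex function $\varphi:C\to\mathbb R$, the solution set of the mixed equilibrium problem is
$$MEP(f,\varphi,C)=\{x\in C: f(x,y)+\varphi(y)-\varphi(x)\ge0,\ \forall y\in C\}.$$
Iterative methods for this problem use the resolvent
$$T_r(z)=\Big\{x\in C: f(x,y)+\varphi(y)-\varphi(x)+\frac1r\langle y-x,Jx-Jz\rangle\ge0,\ \forall y\in C\Big\},\qquad r>0. \tag{1.2}$$

For monotone $f$, resolvents and the related auxiliary problems were studied in [1–3]. Fang and Huang [4] treated relaxed monotone variational-like inequalities by the KKM technique. Wangkeeree and Preechasilp [5] used this technique to show that $T_r(z)\neq\emptyset$ when $\xi$ is weakly upper semicontinuous. They also proved that $T_r$ is single-valued if, in addition,
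$$\xi(v)+\xi(-v)\le0. \tag{1.3}$$
Since the left side of (1.1) is symmetric, (1.3) forces $f$ to be monotone. Without (1.3), uniqueness can fail for arbitrarily small $r$.

**Example 1.1** Let $E=\mathbb R$, $C=[0,1]$, $\varphi=0$, $1<p<2$ and $f(x,y)=-x^{p-1}(y-x)$. Then (1.1) holds with $\xi(v)=|v|^p$, and $T_r(0)=\{0,r^{1/(2-p)}\}$ for $0<r\le1$.

We ask: *how large can $T_r(z)$ be when (1.3) is dropped, and how large can it be for most $z$?*

Earlier work on such resolvents concerns existence, uniqueness and continuity. See [6] for quadratic $\xi$ in Hilbert spaces, [7] for continuity estimates in Banach spaces, and [8] for recent surjectivity theorems. The closest results on size come from other settings.

- For a hypomonotone operator on $\mathbb R^d$ (the case $p=2$), almost every fiber is finite, by Minty's parametrization [9, 10] and the area formula.
- For Hölder maps, dimension bounds for graphs and almost all level sets are classical [11].
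- Foias and Temam [12] embedded the stationary solutions of the Navier–Stokes equations in a finite-dimensional space and proved generic finiteness.

For $p<2$, condition (1.1) is only a one-sided Hölder condition. It permits jumps and multivalued operators, and such an operator need not be the sum of a monotone and a continuous one [13, Section 2.1]. We know of no earlier dimension estimate for its solution sets.

We first observe that a weakly upper semicontinuous $\xi$ has a finite rank $k$. We then apply Minty's change of variables with a different slope at each scale. In a Hilbert space of dimension $k+m$, where $0\le m\le\infty$, this gives the following exact answer for $1<p<2$ and $\xi$ of rank at most $k$.

| Parameters | Best possible bound for the dimension of $T_r(z)$ |
|---|---|
| every $z$ | $\min\{2k/p,\ k+m(1-p/2)\}$ |
| almost every $z$ | $(2-p)\min\{2k/p,\ k+m/2\}$ |

Here "almost every" refers to Lebesgue measure on each translate of a fixed $k$-dimensional subspace. The second value can be attained simultaneously for all $z$ in an open set.

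Section 2 collects the tools. Section 3 proves the upper bounds in Banach spaces, including bounds for the exceptional parameters. Section 4 proves their sharpness and describes the possible sets $T_r(z)$ in Hilbert spaces. Section 5 treats the unregularized problem, and Section 6 concludes.

## 2 Preliminaries

Throughout, $E$ and $C$ are as above, $r>0$, and $\varphi$ is convex and lower semicontinuous. As in [5], we assume:

- (A1) $f(x,x)=0$ for all $x\in C$;
- (A2) $f$ is relaxed $\xi$-monotone;
- (A3) $\limsup_{\lambda\downarrow0}f(x+\lambda(w-x),y)\le f(x,y)$ for all $x,y,w\in C$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

We also assume that $\xi$ is weakly upper semicontinuous, that is, $\limsup\xi(v_\alpha)\le\xi(v)$ for every net $v_\alpha$ converging weakly to $v$. This is the inequality used in the proofs in [5], although the one printed in [5, Lemma 3.2] is that of lower semicontinuity. We write $|\cdot|$ for the Euclidean norm.

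**Lemma 2.1** *There are an integer $k\ge0$, a bounded linear surjection $P:E\to\mathbb R^k$ and $L>0$ such that*
$$\xi(v)\le L|Pv|^p,\qquad\forall v\in E. \tag{2.1}$$

*Proof* Since $\xi(0)=0$, the set $\{\xi<1\}$ is a weak neighborhood of $0$. It therefore contains $\{v:|Pv|\le1\}$ for some bounded linear map $P$ into a Euclidean space, which we replace by the range of $P$. If $Pv\ne0$, homogeneity gives $\xi(v)\le|Pv|^p$. If $Pv=0$, then $\lambda^p\xi(v)<1$ for all $\lambda>0$, so $\xi(v)\le0$. □

When (2.1) holds, we say that $\xi$ has *rank at most $k$*. If $k=0$, then $f$ is monotone. We therefore fix $k\ge1$, $P$ and $L$, and put $m=\dim\ker P$.

We say that $E$ satisfies $(U_q)$, where $q\ge2$, if each bounded subset admits a constant $c>0$ such that
$$\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^q$$
on that subset. This holds if the modulus of convexity has power type $q$ [14]. In particular, it holds with $q=2$ in Hilbert spaces, and with $q=\max\{2,t\}$ in $\ell^t$ and $L^t$, $1<t<\infty$.

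**Lemma 2.2** [15] *Let $G(y)$, $y\in C$, be weakly closed subsets of $C$. If $\operatorname{co}\{y_1,\dots,y_n\}\subset\bigcup_iG(y_i)$ for all finite families in $C$, then $\bigcap_{y\in C}G(y)\ne\emptyset$.*

**Lemma 2.3** [16] *A Hölder map of exponent in $(0,1]$ from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same exponent and constant.*

We write $\mathcal H^s$ for Hausdorff measure, $\dim_H$ for Hausdorff dimension and $\overline{\dim}_B$ for upper box dimension. Recall that $\dim_H\le\overline{\dim}_B$. We shall use the mass distribution principle [17]: if $X$ carries a probability measure giving mass at most $\rho^{s+o(1)}$ to every set of diameter less than $\rho$, as $\rho\to0$, then $\dim_HX\ge s$.

For $0<\beta<1$, define the strictly increasing function
$$\Phi_\beta(s)=\min\{s/\beta,\ s+m(1-\beta)\}.$$
If $m=\infty$, this means $s/\beta$.

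**Lemma 2.4** *Suppose that, for each $\delta=2^{-j}$, a set $X\subset E$ is covered by $n_\delta$ sets $Y$ with $\operatorname{diam}PY\le\delta$ and $\operatorname{diam}Y\le K\delta^\beta$. If $\limsup_{\delta\to0}\log n_\delta/\log(1/\delta)\le s$, then $\overline{\dim}_BX\le\Phi_\beta(s)$.*

*Proof* The given covers yield the bound $s/\beta$. If $m<\infty$, identify $E$ with $\mathbb R^k\times\mathbb R^m$. Each $Y$ is then covered by $O(\delta^{-m(1-\beta)})$ sets of diameter $O(\delta)$, which yields the other bound. □

## 3 Dimension estimates for the resolvent

It is convenient to use the dual parameter. For $z^*\in E^*$, put $S(z^*)=T_r(J^{-1}z^*)$. The existence argument in the next lemma is that of [4, 5].

**Lemma 3.1** *The set $S(z^*)$ is nonempty and weakly compact, and $P$ is injective on it. If $x\in S(z^*)$ and $y\in S(w^*)$, then*
$$\langle x-y,Jx-Jy\rangle\le\langle x-y,z^*-w^*\rangle+rL|P(x-y)|^p. \tag{3.1}$$

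*Proof* Put
$$h(x,y)=f(x,y)+\varphi(y)-\varphi(x)+r^{-1}\langle y-x,Jx-z^*\rangle.$$
Since $J$ is monotone and norm-to-weak continuous, $h$ satisfies (A1)–(A4) with $L|P\cdot|^p$ in place of $\xi$. The set
$$G(y)=\{x\in C:h(y,x)\le L|P(x-y)|^p\}$$
is weakly closed and contains $\{x\in C:h(x,y)\ge0\}$. If $x\in\operatorname{co}\{y_1,\dots,y_n\}$, then (A1) and (A4) give $h(x,y_i)\ge0$ for some $i$. By Lemma 2.2, $G=\bigcap_yG(y)$ is nonempty and weakly compact. It contains $S(z^*)$.

Conversely, let $x\in G$, $y\in C$ and $y_\lambda=x+\lambda(y-x)$, where $0<\lambda<1$. Then
$$0=h(y_\lambda,y_\lambda)\le\lambda h(y_\lambda,y)+(1-\lambda)\lambda^pL|P(x-y)|^p.$$
Dividing by $\lambda$ and using (A3), we get $h(x,y)\ge0$. Hence $G=S(z^*)$.

To obtain (3.1), test the inequality defining $x$ at $y$, test the one defining $y$ at $x$, and add. If $z^*=w^*$ and $Px=Py$, then (3.1) and the strict monotonicity of $J$ give $x=y$. □

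**Remark 3.2** For $p>2$, the set $S(z^*)$ is a singleton, by the subdivision argument known for paraconvex functions [18]. Indeed, let $x,y\in S(z^*)$, $x_i=x+\frac in(y-x)$ and $h_0(a,b)=f(a,b)+\varphi(b)-\varphi(a)$. Add (1.1) over the pairs $(x_i,x_{i+1})$ and use $h_0(x_i,x_{i-1})+h_0(x_i,x_{i+1})\ge0$. Together with (1.2), this gives
$$\frac1{rn}\langle x-y,Jx-Jy\rangle\le h_0(x,x_1)+h_0(y,x_{n-1})\le n^{1-p}\xi(y-x).$$
Multiplying by $n$ and letting $n\to\infty$, we get $x=y$. From now on, $1<p\le2$.

In the next two lemmas, $l\ge0$ is an integer, and points of $\mathbb R^{k+l}$ are written as $u=(u',u'')\in\mathbb R^k\times\mathbb R^l$. We consider a bounded set $\Gamma\subset\mathbb R^{k+l}\times\mathbb R^{k+l}$ such that, for some $\Lambda>0$,
$$\langle u-v,\zeta-\eta\rangle\ge-\Lambda|u'-v'|^p,\qquad\forall(u,\zeta),(v,\eta)\in\Gamma. \tag{3.2}$$
The number $\delta$ runs through $2^{-j}$, $j\ge1$, and $K$ denotes constants independent of $\delta$.

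**Lemma 3.3** *The set $\Gamma$ can be partitioned into at most $K\delta^{-k-lp/2}$ pieces such that any two points $(u,\zeta),(v,\eta)$ of one piece satisfy*
$$|u'-v'|\le\delta,\quad|u''-v''|\le\delta^{p/2},\quad|\zeta'-\eta'|\le3\Lambda\delta^{p-1},\quad|\zeta''-\eta''|\le3\Lambda\delta^{p/2}.$$

*Proof* For $(u,\zeta)\in\Gamma$, put
$$a=\Big(\frac{u'}{\delta},\frac{u''}{\delta^{p/2}}\Big),\qquad b=\frac1\Lambda\Big(\frac{\zeta'}{\delta^{p-1}},\frac{\zeta''}{\delta^{p/2}}\Big),\qquad w=b+2a.$$
Write $\Delta$ for differences between two points of $\Gamma$. By (3.2), $\langle\Delta a,\Delta b\rangle\ge-|\Delta a|^p$.

Since $p-1\le1$, the points $w$ lie in a box with $k$ sides of length $O(\delta^{-1})$ and $l$ sides of length $O(\delta^{-p/2})$. Divide this box into cubes of diameter $1$, and partition $\Gamma$ according to the cube containing $w$. The number of pieces is as claimed. Within one piece,
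$$|\Delta a|\ge\langle\Delta a,\Delta w\rangle\ge2|\Delta a|^2-|\Delta a|^p.$$
If $|\Delta a|>1$, the right side is at least $|\Delta a|^2$, which is impossible. Hence $|\Delta a|\le1$ and $|\Delta b|\le|\Delta w|+2|\Delta a|\le3$. □

Put $\Gamma_\zeta=\{u:(u,\zeta)\in\Gamma\}$. Let $n_\delta(\zeta)$ be the least number of sets that cover $\Gamma_\zeta$ and have diameter at most $\delta$ in the variable $u'$ and at most $\delta^{p/2}$ in the variable $u''$.

**Lemma 3.4**

1. *For almost every $\zeta\in\mathbb R^{k+l}$,*
$$\liminf_{\delta\to0}\delta^{k(2-p)}n_\delta(\zeta)<\infty\qquad\text{and}\qquad\limsup_{\delta\to0}\frac{\log n_\delta(\zeta)}{\log(1/\delta)}\le k(2-p).$$
2. *If $l=0$ and $0<s\le k$, then $\dim_H\{\zeta:\overline{\dim}_B\Gamma_\zeta\ge s\}\le(k-s)/(p-1)$.*

*Proof* Let $V_i$ be the closures of the projections of the pieces in Lemma 3.3 to the variable $\zeta$. Put $\nu_\delta=\sum_i\mathbf 1_{V_i}$. Then $n_\delta\le\nu_\delta$, and
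$$\int\nu_\delta\,d\zeta\le K\delta^{-k-lp/2}\,\delta^{k(p-1)+lp/2}=K\delta^{-k(2-p)}.$$

(1) Fatou's lemma gives the first assertion. For $s'>k(2-p)$, the set $D_\delta=\{\nu_\delta>\delta^{-s'}\}$ has measure at most $K\delta^{s'-k(2-p)}$. These measures are summable, so the Borel–Cantelli lemma gives the second assertion.

(2) Let $0<s'<s$ and define $D_\delta$ in the same way. Choose a maximal subset of $D_\delta$ whose mutual distances exceed $3\Lambda\delta^{p-1}$. Each of its points belongs to more than $\delta^{-s'}$ of the sets $V_i$, while each $V_i$ contains at most one of its points. It therefore has at most $K\delta^{s'-k}$ points. Thus $D_\delta$ is covered by that many balls of radius $3\Lambda\delta^{p-1}$.

It follows that the set of points lying in infinitely many $D_\delta$ has zero $\mathcal H^a$ measure whenever $a(p-1)>k-s'$. This set contains every $\zeta$ with $\overline{\dim}_B\Gamma_\zeta\ge s$. Let $s'\uparrow s$. □

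**Theorem 3.5** *Under the assumptions of Section 2, let $1<p\le2$. Fix any $z^*\in E^*$ and put $S_\zeta=S(z^*+P^*\zeta)$ for $\zeta\in\mathbb R^k$.*

1. *For almost every $\zeta$, we have $\mathcal H^{k(2-p)}(PS_\zeta)<\infty$. For such $\zeta$, the set $S_\zeta$ is finite if $p=2$, and totally disconnected if $p>2-1/k$.*
2. *Suppose that $p<2$ and that $E$ satisfies $(U_q)$. Put $\Phi=\Phi_{p/q}$. Then every $S_\zeta$ is norm compact, and*
$$\overline{\dim}_BS_\zeta\le\Phi(k)\ \text{ for every }\zeta,\qquad\overline{\dim}_BS_\zeta\le\Phi\big(k(2-p)\big)\ \text{ for almost every }\zeta.$$
*Moreover, for $k(2-p)\le s\le k$,*
$$\dim_H\{\zeta\in\mathbb R^k:\overline{\dim}_BS_\zeta\ge\Phi(s)\}\le\frac{k-s}{p-1}. \tag{3.3}$$

*Proof* It suffices to consider $|\zeta|\le R$ for each integer $R$. By (3.1) and the monotonicity of $J$, the bounded set
$$\Gamma=\{(Px,\zeta):|\zeta|\le R,\ x\in S_\zeta\}$$
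satisfies (3.2) with $l=0$ and $\Lambda=rL$. Its fibers are $\Gamma_\zeta=PS_\zeta$.

(1) The first assertion of Lemma 3.4(1) gives finite $\mathcal H^{k(2-p)}$ measure. For $p=2$, this is counting measure. For $k(2-p)<1$, we get $\mathcal H^1(PS_\zeta)=0$, so $PS_\zeta$ is totally disconnected. Both properties pass to $S_\zeta$, because $P$ is continuous and injective on it.

(2) By (3.1) and $(U_q)$,
$$\|x-y\|\le K|P(x-y)|^{p/q},\qquad\forall x,y\in S_\zeta. \tag{3.4}$$
The set $PS_\zeta$ is compact by Lemma 3.1, so $S_\zeta$ is norm compact. By (3.4) and Lemma 2.4,
$$\overline{\dim}_BS_\zeta\le\Phi(\overline{\dim}_BPS_\zeta).$$
The three estimates now follow from $PS_\zeta\subset\mathbb R^k$, Lemma 3.4(1) and Lemma 3.4(2), respectively. □

**Remark 3.6** For $p<2$, nets cannot be replaced by sequences in the assumption on $\xi$. In $\ell^2$, let $C=\{x:|x_n|\le2^{-n}\}$, $\varphi=0$ and $f(x,y)=-r^{-1}\langle y-x,x\rangle$. Hölder's inequality gives
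$$\sum v_n^2\le\Big(\sum n^{-2}v_n^2\Big)^{p/2}\Big(\sum n^{2p/(2-p)}v_n^2\Big)^{1-p/2},$$
and the last factor is bounded on $C-C$. Hence (1.1) holds with a multiple of the weakly sequentially continuous function $(\sum n^{-2}v_n^2)^{p/2}$. However, $T_r(0)=C$ is infinite-dimensional.

## 4 Sharpness theorems

In this section we write $E=\mathbb R^k\oplus\ker P$ and $x=(x',x'')$, where $x'=Px$.

**Lemma 4.1** *Let $B$ be a bounded, symmetric, positive semidefinite bilinear form on $\ker P$ such that*
$$\langle x-y,Jx-Jy\rangle\le K|x'-y'|^2+B(x''-y'',x''-y''),\qquad\forall x,y\in C. \tag{4.1}$$
*Let $g:PC\to\mathbb R^k$ and $W:PC\to\ker P$ be continuous maps satisfying*
$$|g(u)-g(v)|\le K|u-v|^{p-1},\qquad B\big(W(u)-W(v),W(u)-W(v)\big)\le K|u-v|^p.$$
*Then there is a bifunction $f$ satisfying (A1)–(A4), with $\xi=L|P\cdot|^p$ for some $L$, such that for $\varphi=0$ the set $S(z^*)$ consists of those $x\in C$ for which*
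$$\langle y'-x',g(x')\rangle+2B\big(x''-W(x'),y''-x''\big)\ge\langle y-x,z^*\rangle,\qquad\forall y\in C. \tag{4.2}$$

*Proof* Define
$$rf(x,y)=\langle y'-x',g(x')\rangle+2B\big(x''-W(x'),y''-x''\big)-\langle y-x,Jx\rangle.$$
Conditions (A1), (A3), (A4) and the description (4.2) are immediate. Writing $\Delta$ for the value at $x$ minus the value at $y$, we obtain from (4.1)
$$\begin{aligned}r\big[f(x,y)+f(y,x)\big]&\le|\Delta g|\,|\Delta x'|+K|\Delta x'|^2-B(\Delta x'',\Delta x'')+2B(\Delta W,\Delta x'')\\&\le K|\Delta x'|^p+K|\Delta x'|^2+B(\Delta W,\Delta W).\end{aligned}$$
Since $C$ is bounded and $p\le2$, this proves (A2). □

**Theorem 4.2** *Let $1<p<2$, $k\ge1$, $r>0$ and $k(2-p)\le s\le k$. Let $E$ be one of the following spaces:*

- *a Hilbert space of dimension $k+m$, $0\le m\le\infty$, with $q=2$;*
- *$\ell^t$, $1<t<\infty$, with $m=\infty$ and $q=\max\{2,t\}$.*

*Let $P$ be the projection onto the first $k$ coordinates, taken orthonormal in the Hilbert case. There are $C$ and $f$ satisfying (A1)–(A4), with $\xi=L|P\cdot|^p$ and $\varphi=0$, and a compact set $Z\subset\mathbb R^k$, such that*
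$$\dim_HZ=\frac{k-s}{p-1}\qquad\text{and}\qquad\dim_HS(P^*\zeta)\ge\Phi_{p/q}(s),\quad\forall\zeta\in Z.$$
*If $s=k(2-p)$, then $Z$ is a $k$-dimensional cube. In the Hilbert case, the lower bound also holds for $S(P^*\zeta+z'')$, for all $\zeta\in Z$ and all $z''\in\ker P$ with $\|z''\|\le1$.*

*Proof* Put
$$\gamma=p-1,\qquad\beta=p/q,\qquad\tau=(k-s)/\gamma\in[0,k],\qquad\sigma=\min\{s,m\beta\}.$$
Then $\Phi_\beta(s)=\sigma/\beta+s-\sigma$. We construct a Cantor set in $\mathbb R^k$ whose digits have three parts. The first determines $g$, the second determines $W$, and the third is free. The proof has four steps.

*Step 1. The Cantor set and the map $g$.* Put $N_n=n(n+1)/2$ and $\delta_n=2^{-N_n}$. For $\theta\in\{1,\beta\}$ and $j\ge1$, let
$$A_n(\theta,j)=(3\delta_n^\theta\mathbb Z^j)\cap[0,\delta_{n-1}^\theta]^j.$$
This set has at least $3^{-j}2^{\theta jn}$ elements. All sequences below start at an index $n_0$, chosen so large that $\sum_{i\ge n}\delta_i^\theta\le2\delta_n^\theta\le1$ for $n\ge n_0-1$. If two sequences $d_i,\tilde d_i\in A_i(\theta,j)$ first differ at the index $n$, then
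$$\delta_n^\theta\le\Big\|\sum d_i-\sum\tilde d_i\Big\|_\infty\le2\delta_{n-1}^\theta. \tag{4.3}$$

Let $D=\{i\ge1:\lfloor\tau i/k\rfloor>\lfloor\tau(i-1)/k\rfloor\}$. Let $G_n\subset\mathbb R^k$ consist of the vectors each of whose coordinates is a possibly empty sum of distinct numbers $2^{-i}$ with $i\in D\cap(\gamma N_n,\gamma N_{n+1}]$. Then $\#G_n=2^{(k-s)n+O(1)}$. Put
$$Z=\Big\{\sum_{n\ge n_0}\zeta_n:\zeta_n\in G_n\Big\}.$$
Since $D$ has density $\tau/k$, counting dyadic cubes and applying the mass distribution principle gives $\dim_HZ=\tau$. If $\tau=k$, then $Z$ is a cube.

For a large integer $c$, put
$$a_n=\max\{0,\lfloor\sigma n\rfloor-c\},\qquad b_n=\max\{0,\lfloor(s-\sigma)n\rfloor-c\}.$$
Let $F_n$ and $F_n'$ be sets with $2^{a_n}$ and $2^{b_n}$ elements. Since $s>0$, choosing first $c$ and then $n_0$ large enough gives injections
$$\iota_n:G_n\times F_n\times F_n'\to A_n(1,k),\qquad n\ge n_0.$$
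For a code $\omega=(\zeta_n,v_n,w_n)_{n\ge n_0}$, define
$$u(\omega)=(1,\dots,1)+\sum_n\iota_n(\zeta_n,v_n,w_n)\in[1,2]^k,\qquad g(u(\omega))=\sum_n\zeta_n.$$
If two codes first differ at $n$, then $\|\Delta u\|_\infty\ge\delta_n$ by (4.3), while $\|\Delta g\|_\infty\le2\delta_n^\gamma$. Thus $g$ is well defined and $\gamma$-Hölder. Extend it to $\mathbb R^k$ by Lemma 2.3.

*Step 2. The map $W$ when $q=2$.* If $m=0$, omit $W$. Otherwise, let $m_0=m$ when $m<\infty$, and choose an integer $m_0\ge s/\beta$ when $m=\infty$. Identify $\mathbb R^{m_0}$ with the span of the next $m_0$ coordinates of $E$. Since $\sigma\le m_0\beta$, for large $c$ we may take $F_n\subset A_{n+1}(\beta,m_0)$. Define
$$W(u(\omega))=(1,\dots,1)+\sum_nv_n\in[1,2]^{m_0}.$$
If two codes first differ at $n$, then $\|\Delta W\|_\infty\le2\delta_n^\beta$. Hence $W$ is $(p/2)$-Hölder, and we extend it by Lemma 2.3. If $v_j\ne\tilde v_j$ for some $j\le n$, then (4.3) gives
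$$\|\Delta W\|_\infty\ge\varepsilon_n:=\delta_{n+1}^\beta.$$

In the Hilbert case, let $B$ be the inner product on $\ker P$. Let $C$ be a closed ball containing all points $(u(\omega),W(u(\omega))+z''/2)$ with $\|z''\|\le1$. In $\ell^t$ with $t\le2$, let $C=[1,2]^{k+m_0}\times\{0\}$. The norm is $C^2$ near this cube in its linear span, so (4.1) holds with $B$ a multiple of the Euclidean product of the $m_0$ coordinates. In both cases Lemma 4.1 applies.

*Step 3. The map $W$ when $q=t>2$.* Here $\sigma=s$. Divide the coordinates after the first $k$ into consecutive blocks of lengths $a_n$, $n\ge n_0$. Put
$$\varepsilon_n=\delta_n^\beta/n,\qquad F_n=\{0,\varepsilon_n\}^{a_n},\qquad C=[1,2]^k\times\prod_{n\ge n_0}[0,\varepsilon_n]^{a_n}.$$
Let $W(u(\omega))$ have $v_n$ as its $n$th block. Again, $\|\Delta W\|_\infty\ge\varepsilon_n$ if $v_j\ne\tilde v_j$ for some $j\le n$.

Each coordinate in the $n$th block is a Lipschitz function of $u(\omega)$ with constant $\varepsilon_n/\delta_n$. Extend it to $\mathbb R^k$ and truncate it to $[0,\varepsilon_n]$. Since $\sum a_n\varepsilon_n^t<\infty$, the set $C$ is compact and the resulting map $W$ is continuous. Moreover, the form
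$$B(v,v)=(t-1)\sum_n\varepsilon_n^{t-2}\sum_{i=1}^{a_n}v_{n,i}^2$$
is bounded on $\ell^t$. Using $\min\{1,y^2\}\le y^p$ for $y\ge0$, we get
$$B(\Delta W,\Delta W)\le(t-1)\sum_na_n\varepsilon_n^t\min\{1,|\Delta u|^2/\delta_n^2\}\le(t-1)|\Delta u|^p\sum_na_nn^{-t}.$$
The last series converges because $a_n\le kn$ and $t>2$.

It remains to check (4.1). For $x\in C$, the second derivative of $\frac12\|\cdot\|^2$ at $x$ in a direction $h$ equals
$$(t-1)\|x\|^{2-t}\sum|x_i|^{t-2}h_i^2-(t-2)\|x\|^{2-2t}\Big(\sum|x_i|^{t-2}x_ih_i\Big)^2.$$
Since $\|x\|\ge1$, this is at most $(t-1)2^{t-2}|h'|^2+B(h'',h'')$. Integration along segments gives (4.1), so Lemma 4.1 applies.

*Step 4. The dimension of the fibers.* Fix $\zeta\in Z$ and one representation $\zeta=\sum\zeta_n$. By (4.2), all points
$$x(\omega)=\big(u(\omega),W(u(\omega))\big)$$
whose codes have these first components belong to $S(P^*\zeta)$. In the Hilbert case, their translates by $z''/2$ belong to $S(P^*\zeta+z'')$.

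Choose the components $v_n,w_n$ independently and uniformly, and let $\mu$ be the distribution of $x(\omega)$. For small $\rho>0$, let $n$ and $n'$ be the largest indices with $\delta_n\ge\rho$ and $\varepsilon_{n'}\ge\rho$. Then
$$N_n=(1+o(1))\log_2(1/\rho),\qquad N_{n'}=(1+o(1))\beta^{-1}\log_2(1/\rho).$$
The codes of the points in a set of diameter less than $\rho$ have the same $w_j$ for $j\le n$ and the same $v_j$ for $j\le n'$. Hence the $\mu$-measure of that set is at most
$$2^{-\sum_{j\le n'}a_j-\sum_{j\le n}b_j}=\rho^{\sigma/\beta+s-\sigma+o(1)}.$$
When $m=0$, all $a_j$ vanish and only the $w_j$ are needed. The mass distribution principle now gives the lower bound $\Phi_\beta(s)$. □

Thus all three estimates in Theorem 3.5(2) are sharp in these spaces. The choices $s=k$ and $s=k(2-p)$ give the table in Section 1. For a single value of $z$, we can also describe the possible sets exactly.

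**Theorem 4.3** *Let $E$ be a Hilbert space, $1<p\le2$, $1\le k\le\dim E$, $r>0$ and $z\in E$. For $X\subset E$, the following are equivalent.*

1. *$X=T_r(z)$ for some $C$, $f$, $\varphi$ and $\xi$ as in Section 2, where $\xi$ has degree $p$ and rank at most $k$.*
2. *$X$ is nonempty and compact, and there are an orthogonal projection $P$ of rank $k$ and $K>0$ such that $\|x-y\|^2\le K\|P(x-y)\|^p$ for all $x,y\in X$.*

*Proof* Assume (1). After changing $L$, we may take $P$ in (2.1) to be an orthogonal projection of rank $k$. Inequality (3.1) gives the required estimate. Together with weak compactness, this estimate gives norm compactness.

Assume (2). Then $X=\{(u,W(u)):u\in U\}$, where $U=PX$ is compact and $W$ is $(p/2)$-Hölder. Extend $W$ by Lemma 2.3. Fix $x_0\in X$, let $C$ be a closed ball of positive radius centered at $x_0$ and containing $X$, and put
$$g(u)=\operatorname{dist}(u,U)\,(u-x_0').$$
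Take $f$ from Lemma 4.1, with $B$ the inner product, and take $\varphi=r^{-1}\langle\cdot,z\rangle$. Then $T_r(z)$ is described by (4.2) with $z^*=0$. Thus $x\in C$ belongs to $T_r(z)$ exactly when
$$\big(g(x'),\,2(x''-W(x'))\big)=-\lambda(x-x_0)$$
for some $\lambda\ge0$, with $\lambda=0$ unless $x$ lies on the boundary of $C$.

If $\lambda>0$, the first component gives $x'=x_0'$, and the second then gives $x''=x_0''$. This is impossible for a boundary point. If $\lambda=0$, the equation says exactly that $x\in X$. □

**Remark 4.4** The threshold $2-1/k$ in Theorem 3.5(1) cannot be lowered. Let $k\ge2$ and $1<p<2-1/k$. With the metric $|u-v|^{p-1}$, the cube $[0,1]^{k-1}$ has Hausdorff dimension $(k-1)/(p-1)>k$. By [19], every compact metric space of Hausdorff dimension greater than $k$ admits a Lipschitz map onto $[0,1]^k$. We thus obtain a $(p-1)$-Hölder surjection $g_0:[0,1]^{k-1}\to[0,1]^k$. Apply Lemma 4.1 with $E=\mathbb R^k$, $C=[0,1]^k$ and $g(u)=g_0(u_1,\dots,u_{k-1})$. Then $T_r(z)$ contains a segment for every $z\in[0,1]^k$.

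## 5 Application

The proof of Theorem 3.5 uses the regularizing term to control the directions in $\ker P$. In finite dimensions, averaging over all linear perturbations gives the same almost everywhere bound as in a Hilbert space, even without that term.

**Theorem 5.1** *Under the assumptions of Section 2, suppose that $\dim E=k+m<\infty$ and $1<p\le2$. For Lebesgue almost every $z^*\in E^*$, the set $MEP(f,\varphi-z^*,C)$ is finite if $p=2$, and*
$$\overline{\dim}_B\,MEP(f,\varphi-z^*,C)\le(2-p)\min\Big\{\frac{2k}{p},\ k+\frac m2\Big\} \tag{5.1}$$
*if $p<2$. The same conclusions hold for $T_r(J^{-1}z^*)$, whatever the smooth and strictly convex norm of $E$.*

*For all $1<p<2$, $k\ge1$ and finite $m\ge0$, there is a problem whose solution set has Hausdorff dimension equal to the right side of (5.1) for almost every $z^*$ in a nonempty open set, and at least that value for every $z^*$ in that set.*

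*Proof* Choose linear coordinates in which $Px=x'$, and use the dual coordinates in $E^*$. Let $x\in MEP(f,\varphi-z^*,C)$ and $y\in MEP(f,\varphi-w^*,C)$. Adding the defining inequalities gives
$$\langle x-y,z^*-w^*\rangle\ge-L|x'-y'|^p.$$
Hence the set of pairs $(x,z^*)$ with $x\in MEP(f,\varphi-z^*,C)$ and $|z^*|\le R$ satisfies (3.2) with $l=m$. We apply Lemma 3.4(1). For $p=2$, almost every fiber is covered by a bounded number of sets of arbitrarily small diameter, so it is finite. For $p<2$, Lemma 2.4 gives the bound $\Phi_{p/2}(k(2-p))$, which is (5.1).

The bifunction $f_1(x,y)=f(x,y)+r^{-1}\langle y-x,Jx\rangle$ satisfies (A1)–(A4) with the same $\xi$, and
$$T_r(J^{-1}z^*)=MEP(f_1,\varphi-z^*/r,C).$$
This proves the assertion about resolvents. Applying the same identity to the Euclidean example of Theorem 4.2 with $s=k(2-p)$ gives the lower bound on an open set. Equality almost everywhere follows from (5.1). □

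For example, let $k=1$ and $p=3/2$. The sharp bound in (5.1) is $1/2$ on the real line and $2/3$ in every finite dimension $d\ge2$. If $\xi$ is allowed to have full rank $d$, it is $d/2$.

## 6 Conclusion

Under the existence hypotheses of [5], the size of the resolvent set is controlled by the degree $p$ and the rank $k$ of $\xi$. It is a single point for $p>2$, and it is finite for almost every perturbation when $p=2$. For $1<p<2$ and spaces satisfying $(U_q)$, its dimension obeys the bounds of Theorem 3.5, which are attained in Hilbert spaces and in $\ell^t$.

In Hilbert spaces, the almost everywhere bound is attained on an open set of parameters. In $\ell^t$ with $t>2$, we have shown only that it is attained along one $k$-dimensional family. We do not know whether it can be attained on an open subset of the dual space.

## References

1. Ceng, L-C, Yao, J-C: A hybrid iterative scheme for mixed equilibrium problems and fixed point problems. J. Comput. Appl. Math. **214**, 186-201 (2008)
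2. Takahashi, W, Zembayashi, K: Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces. Nonlinear Anal. **70**, 45-57 (2009)
3. Cholamjiak, P, Suantai, S: Existence and iteration for a mixed equilibrium problem and a countable family of nonexpansive mappings in Banach spaces. Comput. Math. Appl. **61**, 2725-2733 (2011)
4. Fang, YP, Huang, NJ: Variational-like inequalities with generalized monotone mappings in Banach spaces. J. Optim. Theory Appl. **118**, 327-338 (2003)
5. Wangkeeree, R, Preechasilp, P: Iterative approximation methods for mixed equilibrium problems for a countable family of quasi-$\phi$-asymptotically nonexpansive multivalued mappings in Banach spaces. Fixed Point Theory Appl. **2013**, 251 (2013)
6. Iusem, AN, Sosa, W: On the proximal point method for equilibrium problems in Hilbert spaces. Optimization **59**, 1259-1274 (2010)
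7. Huang, C, Peng, J, Tang, Y: Hölder property of the resolvent of a monotone operator in Banach spaces. arXiv:2510.03774 (2025)
8. Brito, JMM, Lara, F, Yuan, J: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997 (2026)
9. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
10. Alberti, G, Ambrosio, L: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259-316 (1999)
11. Kahane, J-P: Some Random Series of Functions, 2nd edn. Cambridge University Press, Cambridge (1985)
12. Foias, C, Temam, R: Structure of the set of stationary solutions of the Navier–Stokes equations. Commun. Pure Appl. Math. **30**, 149-164 (1977)
13. Cannarsa, P, Sinestrari, C: Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control. Birkhäuser, Boston (2004)
14. Xu, Z-B, Roach, GF: Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. J. Math. Anal. Appl. **157**, 189-210 (1991)
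15. Fan, K: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305-310 (1961)
16. Minty, GJ: On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. Bull. Am. Math. Soc. **76**, 334-339 (1970)
17. Falconer, K: Fractal Geometry: Mathematical Foundations and Applications, 2nd edn. Wiley, Chichester (2003)
18. Rolewicz, S: On $\gamma$-paraconvex multifunctions. Math. Jpn. **24**, 293-300 (1979)
19. Keleti, T, Máthé, A, Zindulka, O: Hausdorff dimension of metric spaces and Lipschitz maps onto cubes. Int. Math. Res. Not. **2014**, 289-302 (2014)
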